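# Perturbed minibatch subgradient algorithms for convex problems with functional constraints: linear speedup and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a non-smooth strongly convex function under a possibly infinite family of randomly sampled convex constraints with linear regularity constant $\kappa$. Each round evaluates one objective subgradient and $N$ constraints in parallel. Nedić and Necoara obtained an error of order $\kappa L_N/t$ after $t$ rounds, so their bound gains from the minibatch only when a parameter $L_N\le 1$ is small. We evaluate the constraints at randomly perturbed points and prove the rate
$$\frac1t+\frac{\kappa}{Nt}+\frac{\kappa w}{t^3},$$
with no condition on $L_N$ and no logarithmic factor. The width $w$ is always finite, and it is independent of the dimension for polyhedral and low-rank constraints. The feasibility violation satisfies the same bound multiplied by a geometrically decaying factor. We also prove a lower bound for all randomized parallel methods. Together, these results determine the dimension-free minimax error for all $t,N,\kappa,w$ up to one logarithmic factor.

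## 1 Introduction

Robust design, constrained control and large-margin learning lead to convex programs with too many constraints to inspect at every iteration. A common remedy is to sample a few constraints at a time and correct the iterate using their subgradients. When several processors are available, one would like $N$ simultaneous evaluations to be as useful as $N$ consecutive ones.

Nedić and Necoara [1] studied this question for a $\mu$-strongly convex objective $f$ with subgradients bounded by $M_f$. Let $X$ be the feasible set, let $\kappa$ be the regularity constant of Section 1.1, and put
$$\mathrm{Err}(x)=|f(x)-f^*|+M_f\,\mathrm{dist}(x,X).$$
Their parallel method averages $N$ Polyak steps taken from a common point. The parameter $L_N\le1$ bounds the ratio between the squared norm of the averaged step and the average squared norm of the steps. For $\kappa L_N>1$, with the best stepsize and all factors of the underlying recurrence retained, [1, Theorem 2] reads
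$$\mathsf E[\mathrm{Err}(\hat x_t)]\le C\,\frac{M_f^2}{\mu}\cdot\frac{\kappa L_N}{t}.\tag{1}$$
There is no gain when $L_N=1$, for example when the sampled subgradients coincide. Their sequential method [1, Theorem 3] always has rate $1/t+\kappa/(Nt)$, but its $t$ iterations need $Nt$ consecutive oracle calls.

*Contributions.* We give a parallel method satisfying
$$\mathsf E[\mathrm{Err}(\hat x_t)]\le C\,\frac{M_f^2}{\mu}\,e_t,\qquad e_t=\frac1t+\frac\kappa t\Big(\frac1N+\frac{w}{t^2}\Big),\tag{2}$$
whose feasibility estimate has the further factor $e^{-t/(4\kappa)}$ (Theorem 2). Thus $L_N$ is replaced by $1/N+w/t^2$. Once $t\ge\sqrt{wN}$, the method attains the suboptimality rate of the sequential algorithm with $N$ times fewer rounds.

A finite $w$ exists for every problem satisfying the assumptions below, even if queries are confined to the simple set $Y$. If the constraints can be evaluated everywhere, $w$ can be taken as a squared Gaussian width of the subgradients of an individual constraint.

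In the latter setting we show that the minimax error is
$$\frac{M_f^2}{\mu}\min\Big\{1,\ \frac1t+\frac\kappa t\min\Big\{1,\frac1N+\frac w{t^2}\Big\}\Big\}\tag{3}$$
up to a factor $C\ln(eNt)$ (Theorem 3). Moreover, for $w\ge\ln(et)$, every method that evaluates its minibatch at a common point has worst-case rate at least of order $\min\{1,\kappa/t\}$. So (2) cannot be obtained by a sharper analysis of such methods.

*Related works.* Random feasibility steps go back to Polyak [2] and Nedić [3]. Later work covers adaptive extrapolation for feasibility problems [4], stochastic composite objectives [5, 6], and adaptive stepsizes [7]. The minibatch schemes of [4, 6] evaluate their constraints at one point, while [7] processes them sequentially. The methods of [8] and [9] use projections onto the individual sets and smoothness, respectively.

For unconstrained Lipschitz problems, parallel speedups through random smoothing were found in [10]. The number of rounds for accuracy $\epsilon$ in dimension $n$ was reduced to $n^{1/3}\epsilon^{-2/3}$, up to logarithms, in [11], with improved total work in [12, 13]. These papers are the closest to ours in technique. Applying [12] with restarts to the exact penalty $f+2\kappa(M_f/M_g)\mathsf E[g_\omega^+]$ gives $\kappa^2/(Nt)+\kappa^2n/t^3$ up to logarithms, and uses $N$ objective subgradients per round. Estimate (2) is linear in $\kappa$, has no logarithms, and uses one objective subgradient per round.

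Several ingredients are borrowed. Reweighting Gaussian queries comes from [11, 12]. That the smoothing bias can be much smaller than $\sqrt n$ was used in [14], and shrinking toward an interior point appears in [15]. Our inner loop is related to gradient sliding [16], its partial momentum update to the damping in [17], and its variance bound to the self-bounding argument in [18]. What we add is a stopped inner loop followed by a half step. It controls both the importance weights and the error from reusing the objective subgradient, without the line searches and debiasing of [12]. The lower bounds adapt Nemirovski's construction [19], in the form used in [20], and the sign-guessing argument of [21].

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for the projection onto $X$, and $a^+=\max\{a,0\}$. The vector $s_f(x)$ is a subgradient of $f$ at $x$. The vectors $\xi,\zeta$ are standard Gaussian and independent of the constraint indices. The letter $C$ denotes an absolute constant that may change between occurrences. All functions and subgradient selections are assumed jointly measurable.

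*Outline.* Section 1.1 states the problem. Section 2 presents and analyzes the algorithm, Section 3 proves the lower bounds, and Section 4 gives two extensions.

### 1.1 Problem formulation

We consider
$$\min_{x\in X}f(x),\qquad X=\{x\in Y:\ g_\omega(x)\le0\ \text{ for all }\omega\in\mathscr A\},\tag{4}$$
with solution $x^*$ and optimal value $f^*$. The two assumptions are those of [1], for a sampling law that does not change over time.

**Assumption 1.**

(a) The set $Y\subseteq\mathbb R^n$ is closed and convex with an easy projection, and problem (4) has a solution.

(b) The function $f$ is $\mu$-strongly convex on $Y$. Its subgradients exist on $Y$ and have norm at most $M_f$.

(c) Each $g_\omega$ is convex. Its subgradients exist on $Y$ and have norm at most $M_g$.

Strong convexity has the standard consequences
$$\operatorname{diam}Y\le\frac{2M_f}{\mu},\qquad f(x)-f^*\ge\frac\mu2\|x-x^*\|^2\quad\text{for }x\in X.\tag{5}$$

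**Assumption 2.** Indices can be drawn independently from a law for which
$$\mathrm{dist}^2(y,X)\le c\,\mathsf E[(g_\omega^+(y))^2]\qquad\text{for all }y\in Y.$$

We set $\kappa=\max\{1,cM_g^2\}$. Dependent minibatches are allowed in [1]. Given such a minibatch law, the first indices of $N$ independent minibatches satisfy Assumption 2 with the same $c$, and require no extra oracle calls.

**Definition 1.** A number $w\ge1$ is a *width* of the problem if one of the following holds.

(W1) Each $g_\omega$ is finite and can be queried on $\mathbb R^n$. The set $D_\omega$ of all its subgradients lies in the ball of radius $M_g$, and
$$\mathsf E\Big[\sup_{d\in D_\omega}\langle d,\xi\rangle^2\Big]\le wM_g^2.$$

(W2) The set $Y$ contains a ball with center $y^\circ$ and radius $r_Y$, and $w\ge2n(\operatorname{diam}Y/r_Y)^2$.

Unless $Y$ is a single point, (W2) holds for some finite $w$ after we identify the affine hull of $Y$ with $\mathbb R^n$. The existence of a width is therefore not an additional hypothesis. Under (W2), all our queries lie in $Y$.

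## 2 Perturbed parallel minibatch subgradient algorithm

The method is built from stages. A stage with parameter $\Gamma>0$ aims at accuracy $\epsilon=M_f^2/(\mu\Gamma)$ and uses
$$K=K(\Gamma)=\Big\lceil1030+100\,\Gamma+4\cdot10^5\,\frac{\kappa\Gamma}N+504\,(\kappa w\Gamma)^{1/3}\Big\rceil,$$
$$\lambda=\frac{\kappa M_f^2}{\epsilon},\quad\alpha=\frac{250}{\mu NK},\quad\beta=16\alpha\lambda,\quad\theta=\frac{1030}K,\quad R=\sqrt{\frac{\epsilon}{\mu K}},\quad\rho=\theta R.$$
These choices give
$$\beta=\frac{4000\kappa\Gamma}{NK},\quad M_fR=\epsilon\sqrt{\frac\Gamma K},\quad\alpha M_f^2=\frac{250\Gamma\epsilon}{NK},\quad\lambda\rho^2w=\frac{1030^2\kappa w\Gamma\epsilon}{K^3}.$$
Hence
$$\theta\le1,\qquad\beta\le\frac1{96},\qquad\max\{2M_fR,\ \alpha M_f^2,\ 24\lambda\rho^2w\}\le\frac\epsilon5.\tag{6}$$

Under (W1), put $a=0$ and $Ty=y$. Under (W2), put
$$a=\frac{\rho\sqrt{2n}}{r_Y+\rho\sqrt{2n}},\qquad Ty=(1-a)y+ay^\circ.$$
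One oracle call at $Ty$ gives the vector
$$p(\omega,y)=(1-a)\,\frac{g_\omega^+(Ty)}{M_g^2}\,d,\qquad d\in\partial g_\omega(Ty).$$
Under (W2), if $Ty\notin Y$, we make no call and set $p(\omega,y)=0$. Finally, let
$$B=\{\xi:\|\xi\|^2\le2n\},\qquad W(\xi,h)=\exp\big(\langle\xi,h\rangle-\tfrac12\|h\|^2\big)\,\mathbf 1_B(\xi-h).$$

> **Algorithm (one stage).** Given $x_0\in Y$ and $\Gamma$, set $v_0=x_0$. For $k=0,1,\dots$ perform the following round.
>
> 1. Set $y_k=(1-\theta)x_k+\theta v_k$ and draw independent pairs $(\omega_k^i,\xi_k^i)$, $i=1,\dots,N$. Compute in parallel $s_f(v_k)$ and the vectors $p_k^i=p(\omega_k^i,y_k+\rho\xi_k^i)$.
>
> 2. Set $z_k^0=v_k$. For $i=1,2,\dots$ take the inner step
> $$q_k^i=(1-\theta)x_k+\theta z_k^{i-1},\qquad h_k^i=(z_k^{i-1}-v_k)/R,$$
> $$z_k^i=\Pi_Y\big[z_k^{i-1}-\alpha s_f(v_k)-\beta\,W(\xi_k^i,h_k^i)\,p_k^i\big].$$
> Stop at the first $i=\tau_k$ for which $i=N$, or $\|z_k^i-v_k\|>R$, or the stage has made $NK$ inner steps in total.
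>
> 3. Set
> $$v_{k+1}=\tfrac12\big(v_k+z_k^{\tau_k}\big),\qquad x_{k+1}=\Big(1-\frac{\tau_k}N\Big)x_k+\frac1N\sum_{i=1}^{\tau_k}q_k^i.$$
>
> Once $NK$ inner steps have been made, return the average $\bar x$ of the $NK$ points $q_k^i$.

Only Step 1 calls the oracles. Step 2 costs $O(Nn)$ arithmetic operations and at most $N$ projections onto $Y$. All iterates lie in $Y$. Every executed inner step satisfies
$$\|h_k^i\|\le1,\qquad q_k^i=y_k+\rho h_k^i.$$
The weight $W$ makes a sample drawn around $y_k$ act as a fresh sample around $q_k^i$. A round thus simulates up to $N$ sequential feasibility steps, and the main task is to show that few rounds stop early.

### 2.1 Preliminary results

Let Assumptions 1 and 2 hold and let $w$ be a width. Write $G_\omega=g_\omega^+/M_g$ and $\varphi=f-f^*$. For $x\in Y$ define
$$P(x)=\mathsf E[G_\omega(x)^2],\qquad\Psi(x)=\mathsf E\big[\mathbf 1_B(\xi)\,G_\omega(T(x+\rho\xi))^2\big].$$
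Each $G_\omega$ is 1-Lipschitz on $Y$ and vanishes on $X$. Together with Assumption 2, this gives
$$P(x)\le\mathrm{dist}^2(x,X)\le\kappa P(x).\tag{7}$$
We first compare the two penalties.

**Lemma 1.** *There are nonnegative 1-Lipschitz functions $\sigma_\omega$ with $\mathsf E[\sigma_\omega(\xi)^2]\le w$ and the following property. For $x\in Y$ and $\xi\in B$, the point $T(x+\rho\xi)$ can be queried and*
$$|G_\omega(T(x+\rho\xi))-G_\omega(x)|\le\rho\,\sigma_\omega(\xi).\tag{8}$$
*Moreover, $P$ and $\Psi$ are convex on $Y$, and*
$$\tfrac14P-\rho^2w\le\Psi\le2P+2\rho^2w,\qquad\Psi(x^*)\le\rho^2w.\tag{9}$$

*Proof.* Under (W1), take $\sigma_\omega(\xi)=\sup_{d\in D_\omega}|\langle d,\xi\rangle|/M_g$. The subgradient inequalities at $x$ and $x+\rho\xi$ give (8).

Under (W2), we have $T(x+\rho\xi)=(1-a)x+ay'$, where $y'=y^\circ+r_Y\xi/\sqrt{2n}\in Y$. This point belongs to $Y$ and lies within $a\operatorname{diam}Y\le\rho\sqrt w$ of $x$. So (8) holds with $\sigma_\omega\equiv\sqrt w$.

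Convexity follows because $G_\omega^2$ is convex and $T$ is affine. The two upper bounds in (9) follow by squaring (8). Markov's inequality gives $\Pr\{\xi\in B\}\ge\frac12$, and therefore
$$\tfrac12P(x)\le\mathsf E[\mathbf 1_B(\xi)G_\omega(x)^2]\le2\Psi(x)+2\rho^2w.\qquad\square$$

The second moment of a reweighted step is controlled by the penalty itself. This is why the final rate is linear in $\kappa$.

**Lemma 2.** *Let $\|h\|\le1$ and $q=y+\rho h\in Y$. The random vector $\hat p=W(\xi,h)\,p(\omega,y+\rho\xi)$ satisfies*
$$\Psi(x)\ge\Psi(q)+2\langle\mathsf E[\hat p],x-q\rangle\quad\text{for all }x\in Y,\tag{10}$$
$$\mathsf E\|\hat p\|^2\le6P(q)+24\rho^2w.\tag{11}$$

*Proof.* The substitution $\xi=\zeta+h$ in the Gaussian integral gives
$$\mathsf E[\hat p]=\mathsf E[\mathbf 1_B(\zeta)\,p(\omega,q+\rho\zeta)].$$
For $\zeta\in B$, the subgradient inequality for $G_\omega^2$ reads
$$G_\omega(T(x+\rho\zeta))^2\ge G_\omega(T(q+\rho\zeta))^2+2\langle p(\omega,q+\rho\zeta),x-q\rangle.$$
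Multiplying by $\mathbf 1_B(\zeta)$ and taking expectations proves (10).

For (11), substitute $\xi=\zeta+2h$ and use (8):
$$\begin{aligned}\mathsf E\|\hat p\|^2&\le e^{\|h\|^2}\,\mathsf E\big[\mathbf 1_B(\zeta+h)\,G_\omega(T(q+\rho(\zeta+h)))^2\big]\\&\le e\,\mathsf E\big[2G_\omega(q)^2+2\rho^2(\sigma_\omega(\zeta)+1)^2\big]\le e\,\big(2P(q)+8\rho^2w\big).\qquad\square\end{aligned}$$

We measure progress through the convex function $F=\varphi+\lambda P$ and the nonnegative function
$$V_\epsilon(x)=\varphi(\Pi_X[x])+\frac{\kappa M_f^2}{\epsilon}P(x).$$

**Lemma 3.** *At every $x\in Y$,*
$$F\ge\frac{V_\epsilon-\epsilon}2,\qquad\varphi+16\lambda P\le17V_\epsilon+\frac\epsilon2,\qquad\mathrm{Err}\le V_\epsilon+\epsilon,\qquad\mu\|x-x^*\|^2\le4V_\epsilon+2\epsilon.$$

*Proof.* Let $\delta=\mathrm{dist}(x,X)$. By (7),
$$|\varphi(x)-\varphi(\Pi_X[x])|\le M_f\delta\le\sqrt{\epsilon\lambda P(x)}\le\tfrac12\big(\epsilon+\lambda P(x)\big).$$
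This proves the first three relations. The last follows from (5):
$$\mu\|x-x^*\|^2\le2\mu\|\Pi_X[x]-x^*\|^2+2\mu\delta^2\le4\varphi(\Pi_X[x])+4M_f\delta.\qquad\square$$

We now estimate one inner step, using the convex function $\Phi=\varphi+8\lambda\Psi$. Let $\mathsf E_k^i$ denote expectation conditional on the input and on all samples preceding $(\omega_k^i,\xi_k^i)$. These data determine whether step $(k,i)$ is executed.

**Lemma 4.** *If step $(k,i)$ is executed, then*
$$\frac{\mathsf E_k^i\|z_k^i-x^*\|^2-\|z_k^{i-1}-x^*\|^2}{2\alpha}+\frac{1-\theta}\theta\big(\Phi(q_k^i)-\Phi(x_k)\big)+F(q_k^i)\le\frac{3\epsilon}5.$$

*Proof.* Abbreviate $z=z_k^{i-1}$, $q=q_k^i$, $s=s_f(v_k)$ and $\hat p=W(\xi_k^i,h_k^i)p_k^i$. The projection is nonexpansive and $\beta=16\alpha\lambda$. So the first fraction in the statement is at most
$$-\langle s,z-x^*\rangle-16\lambda\langle\mathsf E_k^i\hat p,z-x^*\rangle+\alpha M_f^2+16\lambda\beta\,\mathsf E_k^i\|\hat p\|^2.\tag{12}$$
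Since $\|z-v_k\|\le R$ and $q=(1-\theta)x_k+\theta z$,
$$\langle s,z-x^*\rangle\ge\varphi(v_k)-M_fR\ge\varphi(z)-2M_fR\ge\frac{\varphi(q)-(1-\theta)\varphi(x_k)}\theta-2M_fR.$$
Adding (10) at $x_k$ and at $x^*$ with weights $1-\theta$ and $\theta$, and using (9), gives
$$2\langle\mathsf E_k^i\hat p,z-x^*\rangle\ge\frac{\Psi(q)-(1-\theta)\Psi(x_k)}\theta-\rho^2w.$$
By (11) and $\beta\le1/96$, the last term of (12) is at most $\lambda P(q)+4\lambda\rho^2w$. Consequently (12) is at most
$$-\frac{1-\theta}\theta\big(\Phi(q)-\Phi(x_k)\big)-\Phi(q)+\lambda P(q)+2M_fR+\alpha M_f^2+12\lambda\rho^2w.$$
By (9), $\Phi(q)-\lambda P(q)\ge F(q)-8\lambda\rho^2w$. The claim now follows from (6). $\square$

### 2.2 Convergence rates

A single recurrence bounds both the error of a stage and its number of rounds.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $w$ be a width. Suppose the input of a stage is independent of its samples and satisfies $\mathsf E[V_\epsilon(x_0)]\le12\epsilon$. Then $\mathsf E[V_\epsilon(\bar x)]\le3\epsilon$, and the expected number of rounds is at most $1502K$.*

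*Proof.* The parallelogram identity for the half step gives
$$\|z_k^{\tau_k}-x^*\|^2-\|v_k-x^*\|^2=2\|v_{k+1}-x^*\|^2-2\|v_k-x^*\|^2+\tfrac12\|z_k^{\tau_k}-v_k\|^2.\tag{13}$$
Convexity of $\Phi$ and the definition of $x_{k+1}$ give
$$\sum_{i=1}^{\tau_k}\big(\Phi(q_k^i)-\Phi(x_k)\big)\ge N\big(\Phi(x_{k+1})-\Phi(x_k)\big).\tag{14}$$

Let $J$ be the number of rounds with $\|z_k^{\tau_k}-v_k\|>R$, and let $x_{\rm end}$ be the last $x$-iterate. Multiply the inequality of Lemma 4 by the indicator that step $(k,i)$ is executed. Take expectations, sum over $k<NK$ and $i\le N$, and divide by $NK$. Relations (13) and (14) telescope, and convexity of $F$ yields
$$\frac{R^2\,\mathsf E[J]}{4\alpha NK}+\mathsf E[F(\bar x)]\le\frac{\mathsf E\|x_0-x^*\|^2}{\alpha NK}+\frac{1-\theta}{\theta K}\,\mathsf E[\Phi(x_0)-\Phi(x_{\rm end})]+\frac{3\epsilon}5.\tag{15}$$

By Lemma 3, $\mu\,\mathsf E\|x_0-x^*\|^2\le50\epsilon$. Since $\alpha NK=250/\mu$, the first term on the right is at most $\epsilon/5$. By (9) and Lemma 3,
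$$\Phi(x_0)\le17V_\epsilon(x_0)+\frac\epsilon2+16\lambda\rho^2w,\qquad\Phi(x_{\rm end})\ge-\frac\epsilon2-8\lambda\rho^2w.$$
The expected difference is thus at most $206\epsilon$. Since $\theta K=1030$, the second term is also at most $\epsilon/5$. Hence (15) gives
$$\frac{\epsilon\,\mathsf E[J]}{1000K}+\mathsf E[F(\bar x)]\le\epsilon.$$
Because $F\ge(V_\epsilon-\epsilon)/2\ge-\epsilon/2$, we obtain $\mathsf E[V_\epsilon(\bar x)]\le3\epsilon$ and $\mathsf E[J]\le1500K$.

Every round except the last is either counted by $J$ or makes $N$ inner steps. So there are at most $J+K+1$ rounds. $\square$

We next assemble the stages into a method with a deterministic budget. Fix $x^0\in Y$ and let $j_0=-\lceil\log_2\kappa\rceil$. For $m\ge0$, *run $m$* starts at $x^0$ and performs the stages $\Gamma=2^{j_0},2^{j_0+1},\dots,2^m$, each starting from the output of the previous one. Put
$$B_m=4\cdot1502\sum_{j=j_0}^mK(2^j).$$

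> **Algorithm (budget of $t$ rounds).**
>
> 1. Let $m^*\ge-1$ be the largest integer with $\sum_{m=0}^{m^*}B_m\le t/2$. Perform runs $0,\dots,m^*$ independently, abandoning run $m$ if it is unfinished after $B_m$ rounds. Let $\tilde x$ be the output of the finished run with the largest index, or $x^0$ if there is none.
>
> 2. Starting from $\tilde x$, perform $\lceil t/2\rceil$ feasibility rounds with fresh indices:
> $$x\leftarrow\Pi_Y\Big[x-\frac1N\sum_{i=1}^N\frac{g_{\omega^i}^+(x)}{M_g^2}\,d^i\Big],\qquad d^i\in\partial g_{\omega^i}(x).$$
> Return the last point $\hat x_t$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $w$ be a width. For all $N,t\ge1$, the algorithm uses at most $t$ rounds, each with at most one objective subgradient and $N$ constraint evaluations. Its output satisfies*
$$\mathsf E|f(\hat x_t)-f^*|\le C\,\frac{M_f^2}\mu\Big(\frac1t+\frac\kappa{Nt}+\frac{\kappa w}{t^3}\Big),$$
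$$\mathsf E[\mathrm{dist}(\hat x_t,X)]\le C\,\frac{M_f}\mu\Big(\frac1t+\frac\kappa{Nt}+\frac{\kappa w}{t^3}\Big)\,e^{-t/(4\kappa)}.$$

*Proof.* First consider run $m$ without abandonment, and call its output $\bar x^{(m)}$. Its first stage has $\Gamma\le1/\kappa$, so (5) and (7) give
$$V_\epsilon(x^0)\le(2\Gamma+4\kappa\Gamma^2)\epsilon\le6\epsilon.$$
Since $V_{\epsilon/2}\le2V_\epsilon$, the conclusion of Theorem 1 for one stage implies its hypothesis for the next. Induction and Lemma 3 give
$$\mathsf E[\mathrm{Err}(\bar x^{(m)})]\le4\cdot2^{-m}M_f^2/\mu.$$
The expected length of the run is at most $B_m/4$. It is therefore abandoned with probability at most $1/4$.

The point $\bar x^{(m)}$ is selected only if runs $m+1,\dots,m^*$ are all abandoned, and this event is independent of $\bar x^{(m)}$. Also $\mathrm{Err}(x^0)\le4M_f^2/\mu$ by (5). Thus
$$\mathsf E[\mathrm{Err}(\tilde x)]\le\frac{4M_f^2}\mu\Big(\sum_{m=0}^{m^*}4^{m-m^*}2^{-m}+4^{-m^*-1}\Big)\le\frac{9M_f^2}\mu\,2^{-m^*}.\tag{16}$$

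Let $A(\Gamma)=\Gamma+\kappa\Gamma/N+(\kappa w\Gamma)^{1/3}$. Run $m$ has at most $2+\log_2(\kappa2^m)\le4(\kappa2^m)^{1/3}$ stages. Summing geometric series gives $B_0+\dots+B_m\le CA(2^m)$. By maximality of $m^*$, we have $CA(2^{m^*+1})>t/2$. One of the three terms of $A(2^{m^*+1})$ is then at least $t/C$, so $2^{-m^*}\le Ce_t$ with $e_t$ as in (2). Together with (16), this gives
$$\mathsf E[\mathrm{Err}(\tilde x)]\le C\,\frac{M_f^2}\mu\,e_t.\tag{17}$$

It remains to treat the feasibility rounds, which follow the standard argument of [1, 2]. For $x\in Y$, $y\in X$ and $d\in\partial g_\omega(x)$, we have $\langle d,x-y\rangle\ge g_\omega(x)$, and hence
$$\Big\|x-\frac{g_\omega^+(x)}{M_g^2}\,d-y\Big\|^2\le\|x-y\|^2-G_\omega(x)^2.$$
After averaging and projecting, a feasibility round does not increase the distance to any point of $X$. By (7), it also multiplies the expected squared distance to $X$ by at most $1-1/\kappa$. Therefore
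$$\|\hat x_t-\tilde x\|\le2\,\mathrm{dist}(\tilde x,X),\qquad\mathsf E[\mathrm{dist}(\hat x_t,X)\mid\tilde x]\le e^{-t/(4\kappa)}\,\mathrm{dist}(\tilde x,X).$$
The first relation gives $|f(\hat x_t)-f^*|\le2\,\mathrm{Err}(\tilde x)$. Both claims now follow from (17). $\square$

For an error of $M_f^2/(\mu\Gamma)$ with $\Gamma\ge1$, estimate (1) requires order $\kappa\Gamma$ rounds when $L_N=1$, whatever the minibatch size. Theorem 2 requires order $\Gamma+\kappa\Gamma/N+(\kappa w\Gamma)^{1/3}$ rounds.

*Remark 1.* If only one constraint is used per round, then $h_k^1=0$ and the relation $\rho=\theta R$ is not needed. We may then drop the last term of $K$ and choose $\rho$ small enough for (6). The same proof gives the rate $\kappa/t$ for every $w$. Choosing the best of this variant, Theorem 2 and the output $x^0$ attains (3) up to an absolute constant. If a small value of $L_N$ is known, the method of [1] can instead be used to produce $\tilde x$.

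*Remark 2.* Unlike the method of [1], ours needs upper bounds on $M_f$, $M_g$, $c$ and $w$, and under (W2) it needs the inner ball. The numerical constants were chosen for ease of verification and are too large to serve as tuning rules.

### 2.3 Examples of functional constraints having small width

Suppose the $g_\omega$ are $M_g$-Lipschitz and can be queried on $\mathbb R^n$. Then (W1) holds with $w=n$. In the following cases it holds with a value independent of $n$ and of the number of constraints.

* **Low-rank constraints.** If $g_\omega$ depends on $x$ through a linear map of rank at most $r$, then $D_\omega$ lies in a subspace of dimension at most $r$. So $w=r$ is a width. The maps may vary with $\omega$ and need not be known. This covers constraints involving $r$ variables and second-order cone constraints of size $r$.

* **Polyhedral constraints.** If $g_\omega$ is a maximum of $m$ affine functions with slopes of norm at most $M_g$, then $w=4\ln(2m)$ is a width. Indeed, centered Gaussian variables $Z_j$ of variance at most one satisfy $\mathsf E[e^{Z_j^2/4}]\le\sqrt2$, so Jensen's inequality gives
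$$\mathsf E\Big[\max_{j\le m}Z_j^2\Big]\le4\ln(2m).\tag{18}$$

In the polyhedral case, the parallel method reaches the sequential suboptimality rate after order $\sqrt{N\ln(2m)}$ rounds, in any dimension and even if $L_N=1$.

## 3 Lower bounds for parallel minibatch algorithms

We now allow any randomized method with $t$ rounds. In each round it obtains the value and a subgradient of $f$ at one point, and of the constraints at $N$ arbitrary points of the space. It then outputs a point of $Y$. Our instances have a single constraint, so the bounds hold for every sampling rule.

The first lemma turns a hard convex function into a hard constraint.

**Lemma 5.** *Let $0<b\le\frac12$. Let $H$ be convex on $\mathbb R^n$, with $H(0)\le0$ and $H(x^\circ)\le-b^2$ for some $x^\circ$ of norm $b$. On the unit ball $Y$ of $\mathbb R^{n+1}$, consider*
$$f(x,r)=r+\tfrac12(\|x\|^2+r^2),\qquad g(x,r)=H(x)-r.$$
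*Then Assumptions 1 and 2 hold with $\mu=1$, $M_f=2$ and $c=4$. If $(\hat x,\hat r)\in Y$ satisfies*
$$H(x)\ge-\frac{b^2}8-\sqrt2\,b\,\|x-\hat x\|\qquad\text{for all }x,\tag{19}$$
*then $\mathrm{Err}(\hat x,\hat r)\ge b^2/4$.*

*Proof.* The point $\bar y=(0,1)$ has $g(\bar y)\le-1$. If $y\in Y$ and $g(y)=\delta>0$, then $(y+\delta\bar y)/(1+\delta)$ is feasible and lies within $2\delta$ of $y$. So $c=4$ is valid. The values of $\mu$ and $M_f$ are immediate.

The point $(x^\circ,-b^2)$ is feasible, so $f^*\le-b^2/2+b^4/2\le-3b^2/8$. Let $(x',r')$ be the projection of $(\hat x,\hat r)$ onto $X$. From $r'\ge H(x')$ and (19),
$$f(\hat x,\hat r)\ge\hat r\ge r'-|r'-\hat r|\ge-\frac{b^2}8-2\,\mathrm{dist}((\hat x,\hat r),X).$$
Subtracting $f^*$ proves the claim. $\square$

The second lemma is a version of the sign-guessing argument of [21].

**Lemma 6.** *Let $K=16Q$ and let $\eta\in\{-1,1\}^K$ be uniformly random. An oracle for $\max_i\eta_ix_i$ returns the value and the subgradient associated with the smallest maximizing index. For any method making at most $Q$ queries, its output $\hat x$ satisfies, with probability at least $3/8$,*
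$$\max_i\eta_ix_i\ge-\sqrt{2/K}\,\|x-\hat x\|\qquad\text{for all }x.$$

*Proof.* Fix the random seed of the method. At a query $x$, inspect the unrevealed signs in decreasing order of $|x_i|$, breaking ties by increasing index. Stop at the first $i$ with $\eta_ix_i\ge0$, or when no sign remains.

If a still unrevealed index $j$ is a maximizer, then so is $i$, and $|x_i|=|x_j|$ forces $i<j$. The answer is therefore determined by the revealed signs.

Each inspection stops the scan with probability at least $1/2$. So at most $2Q$ signs are revealed in expectation. With probability at least $3/4$, the final unrevealed set $U$ has $|U|\ge K/2$. Conditional on everything revealed, the signs in $U$ are uniform, and $\sum_{i\in U}\eta_i\hat x_i\ge0$ with probability at least $1/2$. On both events,
$$\max_i\eta_ix_i\ge\frac1{|U|}\sum_{i\in U}\eta_i(x_i-\hat x_i)\ge-\frac{\|x-\hat x\|}{\sqrt{|U|}}.\qquad\square$$

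**Theorem 3.** *Let $\mu,M_f>0$, $\kappa,w\ge1$ and $N,t\ge1$, and put $\ell=\ln(eNt)$. For every randomized method there is an instance, of dimension polynomial in $N$ and $t$, that satisfies Assumptions 1 and 2 and (W1) with these parameters, and on which the expected error is at least*
$$\frac{M_f^2}{C\mu}\min\Big\{1,\ \frac1t+\frac\kappa{Nt}\min\Big\{1,\frac w\ell\Big\}+\frac\kappa t\min\Big\{1,\frac w{\ell t^2}\Big\}\Big\}.$$

*Proof.* We may assume $\mu=1$ and $M_f=2$. Indeed, with $L=M_f/(2\mu)$, replacing $Y,f,g$ by $LY$, $\mu L^2f(\cdot/L)$ and $Lg(\cdot/L)$ preserves $\kappa$ and $w$, and multiplies the error by $M_f^2/(4\mu)$. It suffices to give a random instance for each of the three terms.

*The first term.* Let $K=16t$ and let $Y$ be the unit ball of $\mathbb R^K$. Take $g\equiv0$ and $f(x)=\max_i\eta_ix_i+\frac12\|x\|^2$. Then $f^*\le f(-\eta/K)=-1/(2K)$. By Lemma 6, $f(\hat x)\ge0$ with probability at least $3/8$. This gives the term $1/t$, and it proves the theorem for $\kappa<16$.

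Assume from now on that $\kappa\ge16$. We use Lemma 5 with $M_g^2=\kappa/4$. Subgradients of $g$ have the form $(d,-1)$, where $d$ is a subgradient of $H$. So (W1) holds provided that
$$\sup_d\|d\|^2\le\frac\kappa8,\qquad\mathsf E\Big[\sup_d\langle d,\xi\rangle^2\Big]\le\frac{\kappa w}{16}.\tag{20}$$

*The second term.* Let $K=16Nt$ and
$$H(x)=b\sqrt K\max_i\eta_ix_i,\qquad b^2=\min\Big\{\frac14,\ \frac\kappa{8K},\ \frac{\kappa w}{64K\ln(2K)}\Big\}.$$
Condition (20) follows from (18), and we can take $x^\circ=-b\eta/\sqrt K$. By Lemma 6, relation (19) holds with probability at least $3/8$. The expected error is at least $3b^2/32$.

*The third term.* Set
$$K=2t,\qquad\nu=\frac1{100K^{3/2}},\qquad n=K+\big\lceil2\nu^{-2}\ln\big(4(Nt+1)K\big)\big\rceil,$$
$$b^2=\min\Big\{\frac14,\ \frac\kappa{8K},\ \frac{\kappa w}{32n}\Big\},\qquad\gamma=\frac b{16K^{3/2}}.$$
Note that $K^2\le n\le Ct^3\ell$ and $6b\nu<\gamma$. Let $u_1,\dots,u_K$ be a uniformly random orthonormal system in $\mathbb R^n$, and define
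$$H_k(x)=\max\Big\{b\sqrt K\max_{i\le k}\big(\langle u_i,x\rangle-i\gamma\big),\ b(\|x\|-2b)\Big\},\qquad H=H_K.$$
The subgradients of $H$ lie in the convex hull of the vectors $b\sqrt Ku_i$ and the ball of radius $b$. Hence $\|d\|^2\le b^2K$ and
$$\mathsf E\Big[\sup_d\langle d,\xi\rangle^2\Big]\le b^2K^2+b^2n\le2b^2n,$$
so (20) holds. Also $H(0)\le0$, and we can take $x^\circ=-bK^{-1/2}\sum_iu_i$. The oracle returns the subgradient of least norm.

Fix the seed of the method. Consider a modified experiment in which round $k$ is answered using $H_k$, for $k=1,\dots,t$, and regard the output as a query of round $t+1$. Queries of round $k$ then depend only on $u_1,\dots,u_{k-1}$. Conditional on these vectors, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-K$. For the $x$-part of such a query, the spherical cap bound gives
$$\Pr\{|\langle u_i,x\rangle|>\nu\|x\|\}\le2e^{-(n-K)\nu^2/2}.$$
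By a union bound, with probability at least $1/2$,
$$|\langle u_i,x\rangle|\le\nu\|x\|\quad\text{for every }k\le t+1,\text{ every query }x\text{ of round }k,\text{ and all }i\ge k.\tag{21}$$

Assume (21), and take a query $x$ of round $k\le t$ and an index $i>k$.

* If $\|x\|\le3b$, the $i$th affine piece is strictly below the $k$th, because $6b\nu<\gamma$.
* If $\|x\|>3b$, the $i$th piece is at most $b\sqrt K\nu\|x\|<b\|x\|/3<b(\|x\|-2b)$.

So $H=H_k$ near $x$, and by induction the true and modified experiments coincide.

It remains to verify (19) on this event. If $\|\hat x\|>3b$, then $H(x)\ge b(\|x\|-2b)\ge-b\|x-\hat x\|$. If $\|\hat x\|\le3b$, averaging the $K/2$ pieces with $i>t$ gives
$$H(x)\ge-b\sqrt K\,(3b\nu+K\gamma)-\sqrt2\,b\|x-\hat x\|\ge-\frac{b^2}8-\sqrt2\,b\|x-\hat x\|.$$
By Lemma 5, the expected error is at least $b^2/8$. Since $n\le Ct^3\ell$, this gives the third term. $\square$

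Theorem 3 and Remark 1 show that (3) is the minimax error under (W1), up to a factor $C\ell$. The bounds agree up to an absolute constant in two regimes.

* If $w\ge\ell t^2$, the rate is $\min\{1,\kappa/t\}$, and no parallel method benefits from the minibatch.
* If $w\ge\ell$ and $t^2\ge wN$, the rate is $\min\{1,\,1/t+\kappa/(Nt)\}$, and the constraint term has linear speedup.

*Remark 3.* Suppose a method evaluates its whole minibatch at one point, as the parallel method of [1] does. On a single-constraint instance it receives $N$ identical answers, so Theorem 3 applies with $N=1$. For $w\ge\ln(et)$ and $t\ge\kappa$, its worst-case error is at least $\kappa M_f^2/(C\mu t)$. Theorem 2 improves on this by a factor of order $\min\{\kappa,N,t^2/w\}$.

## 4 Extensions

First, strong convexity entered the upper bound only through (5). Theorem 2 therefore holds for every convex objective with subgradients bounded by $M_f$ that satisfies (5). In particular, quadratic growth is needed only on the feasible set.

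Second, let $f$ be merely convex and let $Y$ have diameter $D$. If $e_t\le1$, apply Theorem 2 to $f+\frac\mu2\|\cdot-x^0\|^2$ with $\mu=M_f\sqrt{e_t}/D$. This function has subgradients bounded by $2M_f$, and the added term lies in $[0,\mu D^2/2]$ on $Y$. Hence
$$\mathsf E[\mathrm{Err}(\hat x_t)]\le CM_fD\Big(\frac1{\sqrt t}+\sqrt{\frac\kappa{Nt}}+\frac{\sqrt{\kappa w}}{t^{3/2}}\Big).$$
If $e_t>1$, every point of $Y$ satisfies this bound.

## 5 Conclusions

A small value of $L_N$ is not necessary for parallel minibatching to help. With perturbed and reweighted constraint evaluations, its role is taken by $1/N+w/t^2$, and the suboptimality rate of the sequential algorithm is reached after $\sqrt{wN}$ rounds. Under (W1) the resulting dependence on $t$, $N$, $\kappa$ and $w$ is optimal up to one logarithmic factor. The lower bound lets the dimension grow, and we make no optimality claim in fixed dimension or for the value of $w$ in (W2). We leave open the remaining logarithm and adaptation to unknown $\kappa$ and $w$.

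## References

1. A. Nedić, I. Necoara. Random minibatch subgradient algorithms for convex problems with functional constraints. arXiv:1903.02117, 2019.
2. B. T. Polyak. Random algorithms for solving convex inequalities. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, 2001.
3. A. Nedić. Random algorithms for convex minimization problems. *Math. Program.* 129, 2011.
4. I. Necoara, A. Nedić. Minibatch stochastic subgradient-based projection algorithms for solving convex inequalities. arXiv:1909.11924.
5. I. Necoara, N. K. Singh. Stochastic subgradient for composite optimization with functional constraints. arXiv:2204.08204.
6. N. K. Singh, I. Necoara, V. Kungurtsev. Mini-batch stochastic subgradient for functional constrained optimization. arXiv:2401.10616.
7. A. Chakraborty, A. Nedić. Randomized feasibility methods for constrained optimization with adaptive step sizes. arXiv:2601.20076.
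8. M. Wang, Y. Chen, J. Liu, Y. Gu. Random multi-constraint projection: stochastic gradient methods for convex optimization with many constraints. Preprint, 2015.
9. V. Rajoriya, P. P. Pradhan, K. Rajawat. Hinge-proximal stochastic gradient methods for convex optimization with functional constraints. arXiv:2512.13017.
10. J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22, 2012.
11. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655.
12. Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. arXiv:2301.00457.
13. A. Jambulapati, A. Sidford, K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373.
14. D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Parallel submodular function minimization. arXiv:2309.04643.
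15. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
16. G. Lan. Gradient sliding for composite optimization. *Math. Program.* 159, 2016.
17. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.
18. A. Cotter, O. Shamir, N. Srebro, K. Sridharan. Better mini-batch algorithms via accelerated gradient methods. *NeurIPS*, 2011.
19. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
20. J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903.
21. G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory* 63, 2017.
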